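# A Single Attention Head Can Stall Before the One-Third Scaling Law in Long Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kangaslahti and Gore attribute the $\tau^{-1/3}$ decay of loss with training time to attention logits that keep growing toward a peaked target. We show that this law cannot be extended to all context lengths. A single head is trained with squared loss to imitate a one-hot head with invertible weights, on $d$ independent uniform tokens of the sphere in $\mathbb R^m$. Fix $m\ge4$ and let $d$ be large. Then every student with logit scale up to $c\,d^{2/(m-1)}$ does worse than the best predictor that ignores the context, and at that scale it is worse by a constant factor. This barrier permanently traps every gradient flow that starts with loss below a constant and moderate query–key weights, although the infimum of the loss is zero. An aligned student with the teacher's values follows exponent $1/2$ and then halts at logit scale of order $d^{2/(m+1)}$. For wide heads ($\ln^2d\le m\le d^{1-\eta}$) with orthogonal teachers, joint training from uniform attention and aligned values keeps the loss near its initial value for time at least $m\,d^{1-o(1)}$.

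## 1 Introduction

The loss of a language model falls roughly as a power of training time. One explanation derives the exponent from the softmax itself. A softmax with logit scale $\beta$ misses a one-hot target by a loss of order $1/\beta$, so gradient flow gives $\beta\sim\tau^{1/3}$ and loss $\sim\tau^{-1/3}$ [1, 2].

Liu, Kangaslahti and Gore [3] extend this mechanism to softmaxes inside a network and propose attention as the relevant one. They prove the $1/\beta$ law for a large class of losses, assuming an aligned student and sufficiently large $\beta$. They also observe the exponent $1/3$ in a toy model with real attention, called GH-III, at context length $8$. Passing from the $1/\beta$ law to a training law requires that training actually reaches large $\beta$. This suggests the following question.

> **Question:** Does an attention head with a one-hot target keep concentrating when the context is long?

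We find that it need not. In a long context, the selected token lies close to a direction determined by the query. A diffuse head estimates this direction well by averaging many tokens. Sharpening makes the average noisier long before it reveals the selected token, so the loss must rise before the $1/\beta$ law can begin.

> **Contributions** (one head, uniform spherical tokens, squared loss)
>
> - For fixed $m\ge4$, any invertible teacher and large $d$, a loss barrier separates diffuse from concentrated attention. No alignment is assumed.
> - In the same setting, gradient flow from small loss and moderate weights never crosses it. For the aligned student we find the stopping point with its leading constant.
> - For wide heads, orthogonal teachers and a symmetric start, training the values delays concentration by a time at least nearly linear in $d$.

Section 2 defines the model. Sections 3 and 4 explain the results, and Sections 5 and 6 discuss earlier work and limitations. Formal statements and proofs are in Appendix A.

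## 2 Toy model

The context $x_1,\dots,x_d$ and the query token $z$ are independent and uniform on the unit sphere of $\mathbb R^m$. The student has matrices $M,V\in\mathbb R^{m\times m}$ and outputs
$$
f=V\bar x,\qquad \bar x=\sum_i w_ix_i,\qquad w=\mathrm{Softmax}\big((\sqrt m\,x_i^\top Mz)_{i\le d}\big).
$$
The teacher outputs $y=V^*x_*$, where $x_*$ is the token maximizing $x_i^\top M^*z$. Its matrices are invertible, and $\|M^*\|_F=\sqrt m$. The loss is $L=\mathbb E|f-y|^2$.

After multiplying tokens by $\sqrt m$, this is the GH-III gate with RMS-normalized Gaussian inputs, except that the query does not attend to itself. The squared loss and the one-hot teacher are the reductions made in the theory of [3]. Its data assumption also holds. If a logit has density $p$ and distribution function $\Phi$, the gap between the top two logits has density $d(d-1)\int p^2\Phi^{d-2}>0$ at zero.

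We train by gradient flow on $L$. The *merged* flow trains $(M,V)$. The *factorized* flow trains square matrices $(W_Q,W_K,V)$ with $M=W_K^\top W_Q$.

> **Key quantities**
>
> - The **coldness** $\beta=\|M\|_F/\sqrt m$ is the standard deviation of a logit.
> - The **context-blind loss** $L_0=\mathbb E|y-\mathbb E[y\mid z]|^2$ is the least loss of any function of the query alone. For fixed $m$, $L_0\asymp d^{-2/(m-1)}$.
> - The **aligned student** is $(M,V)=(\beta M^*,V^*)$. Its loss is $\ell(\beta)$.

## 3 Toy model analysis

Throughout this section, $m\ge4$ and the teacher are fixed, and $d$ is large. Taking moments conditionally on $z$ gives
$$
L-L_0=\mathbb E_z\Big[\,|V\mathbb E\bar x-V^*\mathbb Ex_*|^2+\operatorname{tr}\big(V\operatorname{Cov}(\bar x)V^\top\big)-2\operatorname{tr}\big(V\operatorname{Cov}(\bar x,x_*)V^{*\top}\big)\Big].\tag{1}
$$
Only the last term rewards the student for reading the context.

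A head of coldness $\beta$ averages about $N=d\beta^{-(m-1)/2}$ tokens, spread over a distance $\beta^{-1/2}$. Its variance is therefore about $1/(\beta N)=\beta^{(m-3)/2}/d$, which increases with $\beta$ when $m\ge4$. We prove that the reward is negligible against this variance while $N$ is large.

> **Result 1: A barrier (informal Theorem 1).** Every student with $\beta\le c\,d^{2/(m-1)}$ has $L>L_0$. At $\beta=c\,d^{2/(m-1)}$, every student has $L\ge(1+c')L_0$. Some warmer students have $L=(1+o(1))L_0$, and the aligned student has $L\le C/\beta$ for $\beta\ge d^{2/(m-1)}$.

The last bound shows that the barrier is located correctly up to a constant factor. Starting from those warmer students, no continuous path of non-increasing loss can beat $L_0$, whatever the optimizer or parametrization.

A run could still cross the barrier while its loss is higher than the barrier's top. We rule this out for gradient flow once the loss is below a constant that does not depend on $d$.

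> **Result 2: Gradient flow is trapped (informal Theorem 2).** Suppose the merged or factorized flow has loss at most $\delta$ while its query–key weights are at most a specified power of $d$. Then its coldness stays bounded and $L>L_0$ forever.

The assumptions of [3] do not remove the obstruction. With the direction and the values set to the teacher's,
$$
\ell(\beta)-L_0\sim c_{\rm b}\,\beta^{-2}+c_{\rm v}\,\beta^{(m-3)/2}/d\qquad\text{for }1\ll\beta\ll d^{2/(m-1)}.\tag{2}
$$

> **Result 3: Exponent $1/2$, then a halt (informal Theorem 3).** The aligned student started at $\beta=0$ has $\beta\asymp\tau^{1/4}$ and $L-L_0\asymp\tau^{-1/2}$ for $1\ll\tau\ll d^{8/(m+1)}$. It converges to a coldness of order $d^{2/(m+1)}$, where its expected largest attention weight is $O(d^{-2/(m+1)})$.

## 4 Wide heads

When $m$ grows with $d$, we prove a long delay, which has a different cause. Diffuse attention is nearly linear in the query, so its mean output depends on the product $VM$. The student can match the teacher's mean by enlarging $V$, and this removes almost all of the force on $M$.

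> **Result 4: Training the values delays concentration (informal Theorem 4).** Let $\ln^2d\le m\le d^{1-\eta}$ with $d$ large, and let the teacher be orthogonal. Start the merged flow at $M=0$, $V=V^*$. Then $\beta<2(\ln d)^{1/4}$ and $L\ge1-o(1)$ until time $m\,d^{1-o(1)}$. With $V$ frozen, the same coldness is reached by time $m^2$.

Thus the values cannot be treated as converged in this regime, even if they start at the teacher's.

## 5 Related works

The one-third law was derived for an output softmax in [1, 2] and for internal softmaxes in [3]. Its dependence on the optimizer is studied in [4]. Our results are consistent with the theorem of [3], which concerns $\beta\to\infty$ at fixed $d$. They show that training can fail to reach that limit.

The closest mathematical work is by Bruno et al. [5]. For a fixed query and spherical keys, they derive limit laws for the attention output. The two scales $d^{2/(m+1)}$ and $d^{2/(m-1)}$, and the sizes of the bias and fluctuation, are theirs. Lemma 1(i)–(ii) below is a moment version of those estimates, which follow the classical analysis of kernel smoothing. We add the comparison with the teacher's token, the barrier over all weights, and the training dynamics.

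Amsel et al. [6] use nearest-token retrieval on the sphere to study expressivity. Li et al. [7] prove that attention can be trained to return the *label* of the nearest token. Here the value is a linear function of the token itself, which makes averaging competitive.

Zucchet et al. [8] find an initial plateau roughly linear in context length when attention must select a fixed position. In that model the initial signal is weak. In Result 4 the signal is present at first and is cancelled by the values. That result draws on the near-linearity of long-context attention [9] and on the competition between value and query–key learning [10]. Our proofs also use a Łojasiewicz-type length argument and the conservation law for factorized weights [11].

## 6 Discussion

A peaked target, positive gap density, exact alignment and correct values do not together imply one-third scaling. The context must also be short enough, or the head already cold enough, or the architecture must offer a way around the barrier.

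The results have limitations. The threshold on $d$ in Results 1–3 is not explicit, and we expect it to grow very quickly with $m$. We make no claim for $m\le3$, for stochastic training, or for the experiments of [3]. A second head removes the barrier, by the usual spare-unit argument. Keep its values at zero, move its query–key matrix to a large multiple of $M^*$, and then interpolate the values, in which the loss is convex. Whether gradient flow finds such a path, and how quickly, remains open.

## Appendix A: Theory

In A.1–A.5, fix $m\ge4$ and the teacher, and put
$$k=m-1,\qquad\varepsilon=d^{-1/k}.$$
Constants $c,C>0$ may change between lines. They depend only on $m$, the teacher, and any fixed exponent or polynomial in the statement. We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for Frobenius norms.

Given $z$, write $\sqrt m\,Mz=tu$ with $|u|=1$, so $0\le t\le m\beta$. Put $u^*=M^*z/|M^*z|$. Then $x_*$ is the token nearest to $u^*$.

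### A.1 Local averages

In this subsection $t,u,u^*$ are deterministic. Define
$$
T=\max(t,1),\quad\zeta_i=\sqrt T(x_i-u),\quad e_i=e^{-t|x_i-u|^2/2},\quad Z=\sum_ie_i,\quad N=\mathbb EZ,
$$
so that $w_i=e_i/Z$. Let $\langle X\rangle_t=\mathbb E[Xe_1]/\mathbb Ee_1$, $\nu=\langle x_1\rangle_t$ and $P_u=I-uu^\top$.

Laplace's method on the sphere gives $N\asymp dT^{-k/2}$ and $\langle|\zeta_1|^p\rangle_t\le C$ for all $t$. As $t\to\infty$, it gives
$$N\sim\kappa dt^{-k/2},\qquad\kappa=(2\pi)^{k/2}/\mathrm{area}(S^k),$$
and the tilted law of $\zeta_1$ tends to $\mathcal N(0,P_u)$ with all moments. By symmetry $\nu$ is parallel to $u$, so $|\nu-u|=\langle|\zeta_1|^2\rangle_t/2T\le C/T$. The matrix
$$\Gamma_t=T\big\langle e_1(x_1-\nu)(x_1-\nu)^\top\big\rangle_t$$
is continuous and positive definite for $t\ge0$, and tends to $2^{-k/2-1}P_u$. In particular $\operatorname{tr}\Gamma_t\ge c$ for all $t$.

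**Lemma 1.** As $N\to\infty$, uniformly in $t$ and $u$, the following hold.

1. $N/Z\to1$ in every $L^p$, $p<\infty$. For every polynomial $\phi$ and $j\in\{1,2\}$, in every such $L^p$,
$$N^{j-1}\sum_iw_i^j\phi(\zeta_i)=\langle e_1^{j-1}\phi(\zeta_1)\rangle_t+o(1).$$
2. $\|\bar x-\nu\|_2\le C(TN)^{-1/2}$ and $TN\operatorname{Cov}(\bar x)=\Gamma_t+o(1)$.
3. If $\bar x^-$ is the output with $x_1$ deleted, then $\|\bar x-\bar x^-\|_p\le CT^{-1/2}N^{-1}(N/d)^{1/p}$.

*Proof.* (i) Rosenthal's inequality states that independent centered $Y_i$ satisfy, for $p\ge2$,
$$\mathbb E\Big|\sum Y_i\Big|^p\le C_p\Big[\Big(\sum\mathbb EY_i^2\Big)^{p/2}+\sum\mathbb E|Y_i|^p\Big].$$
Since $e_i\le1$, we have $\sum_i\mathbb E|e_i^j\phi(\zeta_i)|^p\le CN$. Hence $N^{-1}\sum_ie_i^j\phi(\zeta_i)$ is within $O(N^{-1/2})$ of its mean in $L^p$. It remains to bound the moments of $N/Z$.

The distance $R=\min_i|x_i-u|$ satisfies
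$$\mathbb P(R>r)\le e^{-cdr^k}.\tag{3}$$
As $Z\ge e^{-TR^2/2}$, we get $\mathbb P(1/Z>e^s)\le e^{-cNs^{k/2}}$. Since $k>2$, all moments of $1/Z$ are bounded. Chernoff's bound gives $\mathbb P(Z<N/2)\le e^{-N/8}$. By Cauchy–Schwarz, $\mathbb E(N/Z)^p\le2^p+CN^pe^{-N/16}$, which proves (i).

(ii) Write $\sqrt{TN}(\bar x-\nu)=(N/Z)U$, where $U=\sqrt{T/N}\sum_ie_i(x_i-\nu)$. The vector $U$ is centered, has covariance $\Gamma_t$, and is bounded in $L^4$ by Rosenthal's inequality. By (i), $(N/Z)U-U\to0$ in $L^2$.

(iii) Since $\bar x-\bar x^-=w_1(x_1-\bar x^-)$,
$$\sqrt T\,|\bar x-\bar x^-|\le\frac{e_1}{Z-e_1}\big(|\zeta_1|+\sqrt T|\bar x^--u|\big).$$
The variables $N/(Z-e_1)$ and $\sqrt T|\bar x^--u|$ are independent of $x_1$, and have bounded moments by (i). Finally, $\mathbb E[e_1^p(1+|\zeta_1|)^p]\le CN/d$. ∎

We have $\varepsilon\sqrt T\asymp N^{-1/k}$ and $1/(TN)\asymp\varepsilon^2(T\varepsilon^2)^{k/2-1}$. Part (ii) therefore gives
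$$\|\bar x-u\|_2=o(\varepsilon)\qquad\text{when }\varepsilon^{-1}\ll t\ll\varepsilon^{-2}.\tag{4}$$

**Lemma 2.** We have $\|x_*-u^*\|_p\le C\varepsilon$, $|\mathbb Ex_*-u^*|\le C\varepsilon^2$ and $\operatorname{tr}\operatorname{Cov}(x_*)\asymp\varepsilon^2$. Hence $L_0\asymp\varepsilon^2$. For large $N$ and all $t,u,u^*$,
$$\|\operatorname{Cov}(\bar x,x_*)\|\le\frac{C\,N^{-1/(2k)}}{TN}.\tag{5}$$

*Proof.* The first bound follows from (3). By symmetry, $|\mathbb Ex_*-u^*|=\mathbb E|x_*-u^*|^2/2$. The law of $x_*$ is at most $d$ times the uniform law, so every ball of radius $c\varepsilon$ has probability at most $1/2$. This gives the lower bound on the variance.

Let $x_*^-$ be the nearest token after deleting $x_1$, at distance $R$ from $u^*$. Then $|x_*-x_*^-|\le2R\,\mathbf 1\{|x_1-u^*|<R\}$, so
$$\mathbb E|x_*-x_*^-|^q\le C\,\mathbb ER^{q+k}\le C\varepsilon^q/d.$$
Let $D_iX=\mathbb E[X\mid x_1,\dots,x_i]-\mathbb E[X\mid x_1,\dots,x_{i-1}]$. This operator has norm at most $2$ on every $L^p$ and annihilates functions that do not involve $x_i$. Also,
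$$\operatorname{Cov}(X,Y)=\sum_i\mathbb E\big[D_iX\,(D_iY)^\top\big].\tag{6}$$
Apply Hölder's inequality with $1/p+1/q=1$, and Lemma 1(iii):
$$\|\operatorname{Cov}(\bar x,x_*)\|\le Cd\cdot\frac{(N/d)^{1/p}}{\sqrt T\,N}\cdot\frac{\varepsilon}{d^{1/q}}=\frac{C\,\varepsilon\sqrt T\,N^{1/p}}{TN}.$$
Taking $p=2k$ proves (5). ∎

### A.2 Students with small loss

For invertible $M$, the polar decomposition of $M(M^*)^{-1}$ gives a unique representation
$$M=\lambda O(I+A)M^*,\qquad V=V^*(I+B)O^\top.$$
Here $\lambda>0$, $O$ is orthogonal, $A$ is symmetric and traceless, and $I+A$ is positive definite. Put $\xi=(A,B)$. As a function of $z$,
$$Vu=F(\xi):=V^*(I+B)\frac{(I+A)u^*}{|(I+A)u^*|}.$$
The map $F$ into $L^2$ is smooth near $0$, with
$$DF(0)\xi=V^*\big[(A+B)u^*-(u^{*\top}Au^*)u^*\big].$$
If this vanishes, every vector is an eigenvector of $A+B$. Then $A+B$ is scalar and $u^{*\top}Au^*$ is constant, which forces $A=B=0$. Thus $DF(0)$ is injective. Fix $\xi_0\in(0,1/2]$ so small that, for $\|\xi\|\le\xi_0$,
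$$\|F(\xi)-F(0)\|_2\asymp\|\xi\|,\qquad\mathbb E\big[(F(\xi)-F(0))\cdot DF(\xi)\xi\big]\ge c\|\xi\|^2.\tag{7}$$

**Lemma 3.** There are $\delta>0$ and $\beta_0\ge1$ with the following property for all large $d$. If $L\le\delta$ and $\beta\ge\beta_0$, then $M$ is invertible and $\|\xi\|\le\xi_0$. In particular, all singular values of $V$ and of $M/\beta$ lie in $[c,C]$.

*Proof.* Otherwise there is a sequence of counterexamples with $d,\beta\to\infty$ and $L\to0$. Pass to a subsequence with $M/\beta\to M_0\ne0$. For almost every $z$, $M_0z\ne0$ and so $t\to\infty$.

By symmetry, $\mathbb E[\bar x\mid z]=\alpha_d(t)u$ with $\alpha_d\le1$. The function $\alpha_d$ is non-decreasing, since its derivative is an expected variance. For fixed $t$ it converges to $|\nu|\ge1-C/T$. Hence $\alpha_d(t)\to1$ along our sequence.

Jensen's inequality and Lemma 2 now give $Vu\to V^*u^*$ for almost every $z$, along a further subsequence. Multiplying by $|Mz|/\beta$,
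$$\frac{VM}{\beta}\,z\longrightarrow\frac{|M_0z|}{|M^*z|}\,V^*M^*z.$$
The matrices $VM/\beta$ therefore converge to some $H$, and almost every $z$ is an eigenvector of $(V^*M^*)^{-1}H$. That matrix must be $\lambda_0I$. It follows that $|M_0z|=\lambda_0|M^*z|$ with $\lambda_0>0$, so $M_0=\lambda_0O_0M^*$ with $O_0$ orthogonal. Then $V\to HM_0^{-1}=V^*O_0^\top$. Thus $M$ is eventually invertible and $\xi\to0$, a contradiction. ∎

We also take $\delta\le\sigma_{\min}(V^*)^2/4$. Since $|\bar x|\le1$, the bound $L\le\delta$ then forces $\|V\|\ge\sigma_{\min}(V^*)/2$.

### A.3 The barrier

**Theorem 1.** Fix $m\ge4$ and an invertible teacher. There are $c_1,c_2,c_3,C>0$ such that the following hold for all large $d$, with $\beta_{\rm wall}=c_1d^{2/(m-1)}$.

(a) Every $(M,V)$ with $\beta\le\beta_{\rm wall}$ satisfies
$$L\ge L_0+c_2(1+\beta)^{(m-3)/2}/d.$$
If $\beta=\beta_{\rm wall}$, then $L\ge(1+c_3)L_0$.

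(b) $\ell(d^{3/(2(m-1))})=(1+o(1))L_0$, and $\ell(\beta)\le C/\beta$ for all $\beta\ge d^{2/(m-1)}$.

*Proof.* (a) For large $d$, every query has $N\ge c\,c_1^{-k/2}$. So $N$ is as large as needed once $c_1$ is small. There are three cases.

- If $L>\delta$, the claim holds because its right side is $O(\varepsilon^2)$.
- If $L\le\delta$ and $\beta\ge\beta_0$, Lemma 3 gives $T\asymp\beta$ for every query and bounds the singular values of $V$. By Lemma 1(ii), the second term in (1) is at least $c/(TN)$. By (5), the third has at most half this size when $c_1$ is small. The first is non-negative, and $1/(TN)\asymp\beta^{k/2-1}/d$.
- If $L\le\delta$ and $\beta<\beta_0$, then $t$ is bounded, so $N\asymp d$ and $\Gamma_t\succeq cI$. The second term is at least $c\|V\|^2/d$, and the third is $o(1)\|V\|/d$. The claim follows from $\|V\|\ge c$.

At the wall, $\beta^{k/2-1}/d$ is a constant multiple of $\varepsilon^2\asymp L_0$.

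(b) At $\beta=\varepsilon^{-3/2}$, (4) and Lemma 2 give $\|f-\mathbb E[y\mid z]\|_2=o(\varepsilon)$. This proves the first claim.

For the second, let $a_i=|x_i-u^*|^2/2$, whose density is at most $Ca^{k/2-1}$, and let $a_*=\min_ia_i$. By convexity,
$$|\bar x-x_*|^2\le\sum_iw_i|x_i-x_*|^2\le8\sum_{i:\,a_i>a_*}a_ie^{-t(a_i-a_*)}.$$
In each term, condition on the minimum $a'$ over the other tokens. By (3), the expectation of the sum is at most
$$Cd\,\mathbb E\int_0^\infty(a'+s)^{k/2}e^{-ts}\,ds\le\frac{Cd}{t}\big(d^{-1}+t^{-k/2}\big).$$
This is at most $C/\beta$, since $t\asymp\beta\ge\varepsilon^{-2}$. ∎

By (b), giving the teacher a finite coldness $\beta^*\ge\varepsilon^{-2}$ changes $\sqrt L$ by at most $C/\sqrt{\beta^*}$, uniformly over students. The constant-factor barrier therefore persists when $\beta^*$ exceeds a large multiple of $d^{2/(m-1)}$.

### A.4 Gradient flow

The loss is smooth and non-negative. The trained parameters satisfy
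$$\|\theta(\tau)-\theta(0)\|^2\le\tau\int_0^\tau\|\dot\theta\|^2\le\tau L(0),\tag{8}$$
so both flows exist for all time.

**Theorem 2.** Fix $m\ge4$ and an invertible teacher, and let $d$ be large. Suppose $L(0)\le\delta$. For the merged flow assume $\|M(0)\|\le d^{1/(m-1)}$. For the factorized flow assume $\|W_Q(0)\|^2+\|W_K(0)\|^2\le d^{1/(m-1)}$. Then, for all $\tau\ge0$,
$$\beta(\tau)<\beta_{\rm wall},\qquad L(\tau)>L_0\ge c\,d^{-2/(m-1)}.$$

*Proof.* Suppose the flow reaches the wall. The loss is non-increasing, so by Theorem 1, $(1+c_3)L_0\le L\le\delta$ up to that time. Since $\beta(0)\le\varepsilon^{-1}$, there is an earlier time interval $J$ during which $\beta$ crosses $[\varepsilon^{-4/3},\varepsilon^{-5/3}]$ without leaving it. On $J$, Lemma 3 applies, $t\asymp\beta$ and $N\to\infty$. All estimates below are uniform on $J$.

*Step 1: the gradient is large on $J$.* Let $\tilde y=y-\mathbb E[y\mid z]$, which is orthogonal to all functions of $z$. By (4) and Lemma 2,
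$$f-y=F(\xi)-F(0)-\tilde y+o(\varepsilon)\quad\text{in }L^2.\tag{9}$$
Hence $\sqrt L=(\|F(\xi)-F(0)\|_2^2+L_0)^{1/2}+o(\varepsilon)$. With $L\ge(1+c_3)L_0$ and (7), this gives
$$\|\xi\|\ge c\varepsilon,\qquad\sqrt L\le C\|\xi\|.\tag{10}$$
Differentiate in the direction $(M',V')=(\lambda OAM^*,\,V^*BO^\top)$. With $\Sigma=\sum_iw_i(x_i-\bar x)(x_i-\bar x)^\top$,
$$f'=V'\bar x+V\,(t\Sigma)\,\frac{M'z}{|Mz|}.$$
Lemma 1(i) gives $\bar x=u+o(1)$ and $t\Sigma=P_u+o(1)$ in $L^2$. Substituting these limits produces the derivative of $Vu$. Therefore $f'=DF(\xi)\xi+o(\|\xi\|)$ in $L^2$. By (7), (9) and (10),
$$L'=2\,\mathbb E[(f-y)\cdot f']\ge c\|\xi\|^2.$$
Since $\|M'\|\le C\beta\|\xi\|$ and $\|V'\|\le C\|\xi\|$, we obtain
$$\mathcal G:=\beta\|\nabla_ML\|+\|\nabla_VL\|\ge c\|\xi\|\ge c\sqrt L.\tag{11}$$

*Step 2: the speed of the flow.* Put $\gamma=1$ for the merged flow and $\gamma=\beta$ for the factorized flow. We claim that on $J$,
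$$|\dot\beta|\le C\gamma\|\nabla_ML\|,\qquad-\dot L\ge c\gamma\|\nabla_ML\|^2+\|\nabla_VL\|^2.\tag{12}$$
This is immediate for the merged flow. In the factorized flow, $\dot W_Q=-W_K\nabla_ML$ and $\dot W_K=-W_Q(\nabla_ML)^\top$. So $D=W_QW_Q^\top-W_KW_K^\top$ is conserved, and $\|D\|\le\varepsilon^{-1}=o(\beta)$. Moreover,
$$M^\top M=(W_Q^\top W_Q)^2-W_Q^\top DW_Q.$$
A unit eigenvector $e$ of $W_Q^\top W_Q$ with eigenvalue $s$ thus satisfies $\big||Me|^2-s^2\big|\le s\|D\|$. Since $|Me|\asymp\beta$, we get $s\asymp\beta$. The eigenvalues of $W_KW_K^\top=W_QW_Q^\top-D$ are then also of order $\beta$. This proves (12).

*Step 3: the crossing is impossible.* Since $\gamma\le\beta^2$, (12) gives $-\dot L\ge c\gamma\mathcal G^2/\beta^2$. With (11),
$$\Big|\frac{\mathrm d}{\mathrm d\tau}\ln\beta\Big|\le\frac{C\gamma\mathcal G}{\beta^2}\le\frac{C(-\dot L)}{\mathcal G}\le\frac{C(-\dot L)}{\sqrt L}.$$
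Integrating over $J$ yields $\frac13\ln(1/\varepsilon)\le2C\sqrt\delta$, which is false for large $d$. So the wall is never reached, and Theorem 1(a) gives $L>L_0$. ∎

For orthogonal teachers there is a useful reduction. Orthogonal changes of coordinates make $M^*=V^*=I$. The loss is then invariant under $(M,V)\mapsto(OMO^\top,OVO^\top)$, so the merged flow preserves scalar matrices. In the original coordinates, it preserves the plane $(M,V)=(\beta M^*,vV^*)$, with $\beta$ signed, and
$$\dot\beta=-\partial_\beta L/m,\qquad\dot v=-\partial_vL/m.\tag{13}$$

**Corollary.** Fix $m\ge4$, an invertible teacher, and an initialization independent of $d$. For large $d$, either $L>\delta$ until time $c\,d^{1/(m-1)}$, or $L>L_0$ forever. Here $c$ may depend on the initialization. The second conclusion holds in each of these cases:

1. Either flow starts with $(M,V)$ sufficiently near $(\beta M^*,V^*)$, for a sufficiently large constant $\beta$.
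2. The teacher is orthogonal, and the merged flow starts at $(0,v_0V^*)$ with $v_0>0$.

*Proof.* By (8), the norm hypothesis of Theorem 2 holds until time $cd^{1/k}$. If $L\le\delta$ by then, apply the theorem from that moment.

As $d\to\infty$, $L$ converges pointwise to $L_\infty=\mathbb E|V\nu-V^*u^*|^2$. The derivatives of $\bar x$ with respect to $tu$ are cumulants of a law on the unit sphere, so they are bounded independently of $d$. Hence the convergence holds locally in $C^2$, and the flows converge on bounded time intervals.

Case 1 follows from $L_\infty(\beta M^*,V^*)\le C/\beta^2$. In case 2, $L_\infty=(1-v\alpha(\beta))^2$ with $\alpha(0)=0$ and $\alpha'>0$. Under (13), both $v$ and $\beta$ increase while $v\alpha<1$. If $L_\infty\ge\delta/2$ held forever, then $v\alpha$ would stay below $1$ while $\dot v\ge c$ after time $1$, which is impossible. So $L<\delta$ at a fixed time for all large $d$. ∎

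### A.5 Aligned student

Let $r=\sqrt m\,|M^*z|$, so that $t=\beta r$ and $u=u^*$. Define
$$c_{\rm b}=\frac{k^2}4\,\mathbb E\frac{|V^*u|^2}{r^2},\qquad c_{\rm v}=\frac{\mathbb E\big[r^{k/2-1}\|V^*P_u\|^2\big]}{2^{k/2+1}\kappa},\qquad\beta_d=\Big(\frac{4c_{\rm b}\,d}{(m-3)c_{\rm v}}\Big)^{2/(m+1)}.$$

**Theorem 3.** Fix $m\ge4$ and an invertible teacher. Let $\dot\beta=-\ell'(\beta)/m$ with $\beta(0)=0$. As $d\to\infty$,
$$\beta(\infty)\sim\beta_d,$$
and $\mathbb E\max_iw_i=O(d^{-2/(m+1)})$ at this limit. If also $\tau\to\infty$ with $\tau=o(d^{8/(m+1)})$, then
$$\beta(\tau)\sim\Big(\frac{8c_{\rm b}\tau}m\Big)^{1/4},\qquad\ell(\beta(\tau))-L_0\sim\Big(\frac{c_{\rm b}m}{8\tau}\Big)^{1/2}.$$

*Proof.* First let $1\ll\beta\ll\varepsilon^{-2}$, and condition on $z$. Write $a_i=1-u\cdot x_i$ and $\bar a=\sum_iw_ia_i$. Since $ta_i=|\zeta_i|^2/2$, Lemma 1(i) gives $t\bar a\to k/2$ and $t^2\operatorname{Var}_w(a)\to k/2$ in every $L^p$. Lemma 2 gives $ta_*\to0$.

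The first term in (1) is thus asymptotic to $k^2|V^*u|^2/(4t^2)$. The second is asymptotic to $2^{-k/2-1}\|V^*P_u\|^2/(tN)$, and the third is negligible by (5). This proves (2).

We also need the derivative. Given all $a_i$, the components $P_ux_i$ are independent, centered and isotropic in $u^\perp$, with squared lengths $s_i=a_i(2-a_i)$. Therefore
$$\mathbb E|f-y|^2=|V^*u|^2\,\mathbb E(\bar a-a_*)^2+\frac{\|V^*P_u\|^2}{k}\,\mathbb E\sum_is_i(w_i-\mathbf 1_{i=*})^2.\tag{14}$$
Since $\partial_tw_i=w_i(\bar a-a_i)$, the first expectation on the right has derivative
$$-2\,\mathbb E[(\bar a-a_*)\operatorname{Var}_w(a)]\sim-\frac{k^2}{2t^3}.$$
The second has derivative
$$2\,\mathbb E\sum_is_iw_i^2(\bar a-a_i)-2\,\mathbb E[s_*w_*(\bar a-a_*)].$$
As $w_*\le1/Z$, the last term is $O(\varepsilon^2/(tN))=o(1/(t^2N))$. By Lemma 1(i), $t^2N$ times the first term tends to
$$\mathbb E\big[|\zeta|^2(k-|\zeta|^2)e^{-|\zeta|^2/2}\big]=k\,2^{-k/2-1}(k/2-1),\qquad\zeta\sim\mathcal N(0,I_k).$$
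Multiplying by $r$ and averaging over $z$,
$$\ell'(\beta)=-(2c_{\rm b}+o(1))\,\beta^{-3}+\Big(\frac{m-3}2c_{\rm v}+o(1)\Big)\frac{\beta^{(m-5)/2}}d.\tag{15}$$

On a bounded range of $t$, Lemma 1(i) shows that the same two derivatives tend uniformly to $-2\langle a_1\rangle_t(\langle a_1^2\rangle_t-\langle a_1\rangle_t^2)<0$ and to $0$. So $\beta$ passes any fixed level in a time bounded independently of large $d$.

The two terms in (15) balance at $\beta_d=o(\varepsilon^{-2})$. For each $\eta\in(0,1)$ and large $d$, we have $\ell'<0$ on $[0,(1-\eta)\beta_d]$ and $\ell'((1+\eta)\beta_d)>0$. This proves $\beta(\infty)\sim\beta_d$. There $N\asymp d^{2/(m+1)}$, and $\max_iw_i\le1/Z$ gives the bound on the weights.

Finally, (15) gives $\beta^4\le C(1+\tau)$. In the stated time range, $\beta=o(\beta_d)$, so the derivative of $\beta^4$ is $8c_{\rm b}/m+o(1)$ once $\beta$ is large. Integrating and applying (2) completes the proof. ∎

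### A.6 Wide heads

**Theorem 4.** There is an absolute constant $C$ with the following property. Fix $\eta\in(0,1)$, let $d$ be large, and let $\ln^2d\le m\le d^{1-\eta}$. Let $M^*,V^*$ be orthogonal, and put $b=2(\ln d)^{1/4}$. The merged flow from $(0,v_0V^*)$, with $0\le v_0\le1$, satisfies
$$|\beta(\tau)|<b,\qquad L(\tau)\ge1-\frac{3\ln d}m\qquad\text{for all }\tau\le m\,d\,e^{-C(\ln d)^{3/4}}.$$
If instead $V$ is frozen at $V^*$, the flow from $M=0$ reaches $\beta=b$ by time $m^2$.

*Proof.* Use (13). Write $\omega$ for any bound of the form $e^{C(\ln d)^{3/4}}$ with $C$ absolute. Define
$$g_i=\sqrt m\,x_i\cdot u^*,\quad\bar g=\sum_iw_ig_i,\quad g_*=\max_ig_i,\quad h(\beta)=\mathbb E\bar g,\quad G=\mathbb Eg_*.$$
Splitting tokens as in (14) gives
$$mL=m-G^2+(vh-G)^2+v^2S_1-2vS_2,\tag{16}$$
where
$$S_1=\operatorname{Var}(\bar g)+\mathbb E\sum_i(m-g_i^2)w_i^2,\qquad S_2=\operatorname{Cov}(\bar g,g_*)+\mathbb E[(m-g_*^2)w_*].$$
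The moments of the sphere give
$$\Lambda(\beta):=\mathbb Ee^{\beta g_1}=\sum_{j\ge0}\frac{(\beta^2/2)^j}{j!}\,\pi_j,\qquad1-\frac{j^2}m\le\pi_j=\prod_{i<j}\Big(1+\frac{2i}m\Big)^{-1}\le1.$$
Thus $1\le\Lambda\le e^{\beta^2/2}$ and $G\le\sqrt{2\ln d}$. The event $\Omega=\{\max_i|g_i|\le5\sqrt{\ln d}\}$ fails with probability at most $d^{-11}$. Steps 1 and 2 hold uniformly for $|\beta|\le2b$.

*Step 1: $S_1$, $S_2$ and their derivatives are at most $m\omega/d$ in size.* On $\Omega$, every weight is at most $\omega/d$. Deleting one token therefore changes $\bar g$ and $\partial_\beta\bar g=\operatorname{Var}_w(g)$ by at most $\omega/d$. Off $\Omega$, the changes are at most $2m$. So for $X\in\{\bar g,\partial_\beta\bar g\}$, the variable $D_iX$ is the sum of a term bounded by $\omega/d$ and a term of $L^2$ norm $O(d^{-4.5})$.

Deleting a given token changes $g_*$ with probability $1/d$. Hence $\|D_ig_*\|_1\le\omega/d$, and $|D_ig_*|\le2\sqrt m$ always. By (6), both $\operatorname{Cov}(X,\bar g)$ and $\operatorname{Cov}(X,g_*)$ are at most $\omega/d$ in size. The remaining terms are bounded directly on and off $\Omega$, using $\partial_\beta w_i=w_i(g_i-\bar g)$.

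*Step 2: $h'=1+o(1)$.* Comparing the series with that of $e^{\beta^2/2}$ term by term, the $j$th derivatives differ by at most $C(1+|\beta|)^{4+j}e^{\beta^2/2}/m$ for $j\le2$. Hence $(\ln\Lambda)''=1+O(b^6/m)=1+o(1)$.

By Chebyshev's inequality, the averages $d^{-1}\sum_ig_i^je^{\beta g_i}$ for $j\le2$ are within $d^{-1/4}$ of $\Lambda^{(j)}$, except with probability $\omega d^{-1/2}$. When they are, $\operatorname{Var}_w(g)=(\ln\Lambda)''+o(1)$. The exceptional event contributes $o(1)$, since $\operatorname{Var}_w(g)$ is at most $25\ln d$ on $\Omega$ and at most $m$ always. So $h'=\mathbb E\operatorname{Var}_w(g)=1+o(1)$. As $h(0)=0$, also $h=(1+o(1))\beta$.

*Step 3: an almost conserved quantity.* Let $Q=\int_0^\beta h/h'-v^2/2$. The operator $v\partial_v-(h/h')\partial_\beta$ annihilates $vh$. By (13) and (16),
$$m^2\dot Q=\Big(v\partial_v-\frac h{h'}\partial_\beta\Big)(v^2S_1-2vS_2).$$
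In the box $|\beta|,|v|\le b$, this gives $|\dot Q|\le\omega/(md)$. Since $|Q(0)|\le1/2$, we have $|Q|\le1$ until the flow leaves the box or the stated time ends.

At a first exit within that time, $v^2=(1+o(1))\beta^2+O(1)$. Both $|v|$ and $|\beta|$ would be $(1-o(1))b$, so $|vh|=(4+o(1))\sqrt{\ln d}$. However, the last two terms of (16) are $o(1)$ in the box, and the loss is non-increasing. Hence $(vh-G)^2\le G^2+o(1)$, which gives $|vh|\le(2\sqrt2+o(1))\sqrt{\ln d}$. This is a contradiction.

The flow therefore stays inside the box, where $mL\ge m-G^2-o(1)\ge m-3\ln d$.

*Step 4: frozen values.* With $v=1$, we have $m^2\dot\beta=2(G-h)h'+o(1)$. Since $G\ge h(2b)$, this is at least $(2-o(1))b$ on $[0,b]$. So $\beta$ reaches $b$ by time $m^2$. ∎
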